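# Trace Universality for Weak Singular Hybrid Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular hybrid automata combine a finite control with real variables that move at mode-dependent constant rates. Krishna, Mathur, and Trivedi introduced *weak* singular hybrid automata (WSHA), whose strongly connected components are constant-rate multi-mode systems with bounded open safety sets. They showed that reachability and schedulability are NP-complete for this class. Model checking asks whether every trace of such an automaton satisfies a specification. In this paper we study the converse question: is every sequence allowed by a Büchi automaton, or by an LTL formula, a trace of the WSHA? We show that this problem is decidable and TOWER-complete. Hardness holds already for universality of WSHAs with three variables, one proposition, no guards, and no resets. Three variables are necessary, since with at most two the problem is in 2-EXPSPACE. We use the original semantics, in which traces are the untimed label sequences of non-Zeno runs and delays may be zero.

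## 1 Introduction

Hybrid automata [2] describe systems in which a discrete controller acts on continuous quantities. In a *singular* hybrid automaton these quantities change at constant rates in each mode. Reachability is undecidable even under this restriction [9]. Alur, Trivedi, and Wojtczak [4] obtained polynomial-time algorithms for *constant-rate multi-mode systems*, which switch freely between modes inside one convex safety set. Krishna, Mathur, and Trivedi [10] arranged such systems in an acyclic graph to obtain *weak singular hybrid automata*. They proved that reachability and schedulability for WSHAs are NP-complete. They also reduced LTL model checking to schedulability of an exponentially larger WSHA. All these problems therefore have elementary complexity.

The motivating example in [10] is a robot that passes through overlapping convex rooms, with a few directions of motion available in each. Suppose that the robot is handed a complete sequence of commands. Each command names a class of modes, and the robot must choose the modes and their durations. Its success depends on the geometry. For instance, it can cross a narrow corridor by diagonal moves only if the commands let it change direction often enough.

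Can the robot carry out *every* sequence of commands? Can it carry out every sequence permitted by a given specification? We call these questions *universality* and *converse model checking*. Language-theoretic questions were explicitly set aside in [10], and to our knowledge these two have not been studied for WSHAs.

We show that both are complete for TOWER, the class of problems solvable in time bounded by a tower of exponentials of elementary height. The upper bound rests on a small-counterexample property whose bound is independent of the rates, the safety sets, and the number of variables. The lower bound needs only a robot in three dimensions that starts in a simplex and passes through a row of boxes. In two dimensions both problems are elementary. Table 1 summarizes the results, with our contributions in boldface.

| Problem | At most 2 variables | 3 or more variables |
|---|---|---|
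| Existence of a trace | in NP [10] | in NP [10] |
| Universality | **in 2-EXPSPACE** | **TOWER-complete** |
| Converse model checking (Büchi or LTL) | **in 2-EXPSPACE** | **TOWER-complete** |
| Size of a Büchi automaton for the traces | **at most doubly exponential** | **no elementary bound** |

*Table 1. Trace problems for WSHAs. The last column applies to each fixed number $d\ge3$ of variables, and also when $d$ is part of the input.*

**Related work.** For timed automata, the region construction [3] gives an automaton of exponential size for the untimed traces, so the corresponding questions are elementary. Blondin, Offtermatt, and Sansfaçon-Buchanan [7] classified the fragments of a temporal logic for multi-mode systems. Their problem asks for one execution that satisfies a formula.

The closest work concerns continuous vector addition systems with states. These move in the closed nonnegative orthant, by positive fractions of given vectors. Their reachability problem is NP-complete [6], and its complexity in fixed dimension is studied in [1]. Balasubramanian, Hague, Majumdar, Thinniyam, and Zetzsche [5] proved that the transition sequences between two configurations form an effectively regular language. They construct automata of Ackermannian size, and show that dimension $5h$ can require automata of $h$-fold exponential size. The discovery that continuous counters can be non-elementarily succinct is thus theirs. Succinctness alone does not determine the complexity of universality. Our upper bound avoids constructing an automaton for the traces, and our lower bound uses the smallest possible fixed dimension.

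We use several classical ideas. The upper bound relies on Simon's factorization forests [13]. The lower bound recognizes faulty encodings of a computation, using nested counters as in [14, 15] and writing alternate rows backwards as in [8]. One of our widgets reads a binary expansion in the manner of Rabin [11].

Section 2 gives the definitions. Section 3 proves the two upper bounds, and Section 4 proves the lower bound.

## 2 Preliminaries

We identify valuations of $d$ variables with points of $\mathbb R^d$, and write $e_1,\dots,e_d$ for the unit vectors. A *polyhedral constraint* is a finite conjunction of strict or non-strict linear inequalities with rational coefficients. Numbers are written in binary.

### 2.1 Weak Singular Hybrid Automata

A singular hybrid automaton $\mathcal H$ has a finite set $M$ of modes, some of them initial. Each mode $m$ has a rate $F(m)\in\mathbb Q^d$ and a polyhedral invariant $I(m)$. A transition $(m,G,R,m')$ has a polyhedral guard $G$ and a set $R$ of variables to reset.

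A configuration is a pair $(m,\nu)$ with $\nu\in I(m)$. A step chooses a delay $t\ge0$ and a transition $(m,G,R,m')$ such that $\nu+tF(m)\in I(m)\cap G$. It then sets the variables in $R$ to zero and enters $m'$, whose invariant must hold. A run is a sequence of steps from an initial mode and a rational starting valuation $\nu_0$. We regard $\nu_0$ as part of $\mathcal H$. An infinite run is *non-Zeno* if its delays have infinite sum.

**Definition 1 (WSHA [10]).** A singular hybrid automaton is *weak* if its modes can be given ranks in $\mathbb N$ such that:

- no transition decreases the rank;
- the modes of each rank form a strongly connected component and share an invariant, called their *safety set*, which is a bounded open polytope;
- transitions within a rank have guard $\top$ and reset no variable.

A component may be a single mode without a loop. Numbering the components in topological order gives an equivalent condition:

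> **(W)** All invariants are bounded open polytopes. Every transition on a cycle has guard $\top$, resets nothing, and joins two modes with the same invariant.

We may assume that safety sets are nonempty and are given by strict inequalities.

### 2.2 Universality and Converse Model Checking

Fix a nonempty finite set $\mathcal P$ of propositions, the alphabet $\Lambda=2^{\mathcal P}$, and a labeling $L:M\to\Lambda$. A non-Zeno run through modes $m_0,m_1,\dots$ has *trace* $L(m_0)L(m_1)\cdots$. We write $\mathit{Trace}(\mathcal H)$ for the set of traces, and consider the following problems.

- **Schedulability.** Is $\mathit{Trace}(\mathcal H)$ nonempty?
- **Universality.** Is $\mathit{Trace}(\mathcal H)=\Lambda^\omega$?
- **Converse model checking.** Given also a Büchi automaton or an LTL formula, does every word that it accepts belong to $\mathit{Trace}(\mathcal H)$?

**Theorem 1 ([10]).** *Schedulability for WSHAs is NP-complete.*

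An LTL formula can be translated into a Büchi automaton in exponential time [16]. A Büchi automaton with $s$ states has a complement with $2^{O(s^2)}$ states, and inclusion of Büchi automata is in PSPACE [14].

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. The class TOWER consists of the problems solvable in time, or equivalently in space, $\mathrm{tower}(g(n))$ for some elementary function $g$. Hardness is defined by elementary many-one reductions [12].

## 3 Decidability of Converse Model Checking

We first treat WSHAs with any number of variables. We then give a different and faster algorithm for two variables.

### 3.1 Any Number of Variables

**Theorem 2.** *Converse model checking for WSHAs is in TOWER.*

Fix a WSHA $\mathcal H$ with $\mu$ modes and a Büchi automaton $\mathcal A$ with $s$ states. A *path* of $\mathcal H$ is a path in its transition graph, regardless of whether a run can follow it. A path through $m_0,\dots,m_k$ *reads* the word $L(m_0)\cdots L(m_{k-1})$.

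The *profile* of a nonempty word $u$ consists of three relations:

- the pairs of modes joined by a path of $\mathcal H$ reading $u$;
- the pairs of states joined by a path of $\mathcal A$ reading $u$;
- the pairs of states joined by such a path of $\mathcal A$ that visits an accepting state.

The profile of $uv$ is determined by those of $u$ and $v$. Hence profiles form a semigroup $T$, with $|T|\le 2^{\mu^2+2s^2}$.

Write $u\preceq v$ if $u$ and $v$ have the same profile and every path of $\mathcal H$ reading $u$ can be turned into a path reading $v$ by successively inserting cycles. This relation is reflexive, transitive, and compatible with concatenation. A *counterexample* is a word accepted by $\mathcal A$ that is not a trace of $\mathcal H$.

**Lemma 1.** *If $v_0v_1\cdots$ is a counterexample and $u_i\preceq v_i$ for all $i$, then $u_0u_1\cdots$ is a counterexample.*

*Proof.* Since the profiles agree, $\mathcal A$ accepts $u_0u_1\cdots$. Suppose that this word is the trace of a non-Zeno run.

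By (W), any cycle at a mode $m$ can be traversed with zero delays from any configuration $(m,\nu)$, and the traversal returns to $(m,\nu)$. We can therefore insert cycles into the part of the run reading $u_i$ so that it reads $v_i$. Its endpoints and duration do not change. Doing this for every $i$ gives a non-Zeno run with trace $v_0v_1\cdots$, a contradiction. ∎

Let $e\in T$ be idempotent. An *$e$-window* is a concatenation of $\mu$ words of profile $e$.

**Lemma 2.** *If $W$ is an $e$-window and $X$ is empty or has profile $e$, then $W\preceq WXW$.*

*Proof.* Both words have profile $e$. Take a path reading $W$. Among the $\mu+1$ modes at the boundaries of the $\mu$ factors, some mode $m$ occurs twice. The word read between these occurrences has profile $e$. Thus every word of profile $e$ is read by a cycle at $m$.

Write $W=W_1W_2$, cutting at one of these occurrences. The word $W_2XW_1$ is a nonempty product of words of profile $e$, so a cycle at $m$ reads it. Inserting that cycle gives a path reading $W_1(W_2XW_1)W_2=WXW$. ∎

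We use Simon's theorem [13] in the following form. For a morphism from $\Lambda^+$ to a finite semigroup $T$, every nonempty word has a factorization tree of height at most $9|T|$. Its leaves are letters, and each inner node is the concatenation of its children. Each inner node either has two children, or has children that all map to the same idempotent.

Define
$$\ell_0=1,\qquad \ell_{k+1}=\mu\ell_k\bigl(|\Lambda|^{\mu\ell_k+1}+1\bigr),\qquad \ell_*=\ell_{9|T|}.$$
For an input of size $n$ we have $\ell_*\le\mathrm{tower}(2^{\mathrm{poly}(n)})$.

**Lemma 3.** *For every nonempty word $v$ there is $u\preceq v$ with $|u|\le\ell_*$.*

*Proof.* We show by induction that length $\ell_k$ suffices when $v$ has a tree of height at most $k$. This is clear for $k=0$.

For height $k+1$, first replace each child of the root by a word of length at most $\ell_k$, using the induction hypothesis. If there are two children we are done, since $2\ell_k\le\ell_{k+1}$.

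Otherwise all children have the same idempotent profile $e$. Group them into consecutive $e$-windows, leaving fewer than $\mu$ children at the end. Whenever two windows are equal as words, apply Lemma 2 to replace the factor $WXW$ that they delimit by $W$. When this process stops, the windows are distinct words of length at most $\mu\ell_k$. There are at most $|\Lambda|^{\mu\ell_k+1}$ of them, so the total length is at most $\ell_{k+1}$. ∎

**Lemma 4.** *If there is a counterexample, then there is one of the form $PZ^\omega$ with $|P|\le\ell_*$ and $1\le|Z|\le(\mu+1)\ell_*$.*

*Proof.* Every replacement below preserves counterexamples, by Lemma 1.

By Ramsey's theorem, a counterexample factors as $v_0v_1v_2\cdots$, where $v_1,v_2,\dots$ have the same idempotent profile $e$. By Lemma 3 we may assume that all factors have length at most $\ell_*$. Group $v_1,v_2,\dots$ into $e$-windows. Some window $W$ occurs infinitely often. Choosing nonadjacent occurrences, we write the counterexample as
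$$P\,W X_1\,W X_2\,W X_3\cdots,$$
where every $X_i$ has profile $e$.

Apply Lemma 3 to make $P$ and all the $X_i$ have length at most $\ell_*$. Some word $X$ now equals $X_i$ for infinitely many $i$. Cutting at these occurrences gives
$$P\,Y_0\,X\,Y_1\,X\,Y_2\cdots,$$
where each $Y_k$ is either $W$ or $WYW$ for some $Y$ of profile $e$. By Lemma 2 we may replace every $Y_k$ by $W$. The result is $P(WX)^\omega$. ∎

*Proof of Theorem 2.* If the specification is an LTL formula, translate it into a Büchi automaton. Enumerate the pairs $(P,Z)$ within the bounds of Lemma 4. For each pair, check whether $\mathcal A$ accepts $PZ^\omega$ and whether this word is a trace.

For the second check, take the product of $\mathcal H$ with the lasso-shaped graph spelling $PZ^\omega$. Cycles of the product project to closed paths of $\mathcal H$, so the product satisfies (W). It is schedulable exactly when $PZ^\omega$ is a trace, and Theorem 1 decides this. The total time is elementary in $\ell_*$ and the input size. ∎

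### 3.2 Two Variables

**Theorem 3.** *Given a WSHA of size $n$ with at most two variables, one can construct a Büchi automaton for its traces in time $2^{2^{\mathrm{poly}(n)}}$. Consequently, converse model checking for such WSHAs, and trace inclusion between two of them, are in 2-EXPSPACE.*

We may assume exactly two variables, by adding a dummy variable if needed. Following [10], the *type* of a path records the ranks that it visits and the transitions between them. Fix a type with safety sets $S_0,\dots,S_r$ and connecting transitions $b_1,\dots,b_r$.

A *plan* is a tuple $w=(w_0,\dots,w_{r-1})$, where the *block* $w_i$ is any word over the modes of the $i$-th rank of the type. It need not describe a path.

Assign a real duration, possibly negative, to each letter. This determines a sequence of points starting at $\nu_0$. A letter $m$ of duration $t$ adds $tF(m)$, and the reset of $b_{i+1}$ is applied after $w_i$. The assignment is a *signed timing* if:

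- all points of block $i$, including its entry and exit points, lie in $S_i$;
- the exit point of block $i$ satisfies the guard of $b_{i+1}$;
- the final point lies in $S_r$.

A plan is *feasible* if it has a signed timing with nonnegative durations. Inserting letters preserves feasibility, since they can be given duration zero. A feasible plan is *minimal* if deleting any letter makes it infeasible.

**Lemma 5.** *With two variables, minimal feasible plans have total length at most $2^{\mathrm{poly}(n)}$.*

*Proof.* Let $w$ be minimal.

**Every signed timing of $w$ is strictly positive.** Take a nonnegative timing $t$. It has no zero entry, by minimality. The signed timings form a convex set. If some signed timing $t'$ had a nonpositive entry, the segment from $t$ to $t'$ would have a first point with a zero entry. This would be a nonnegative timing from which a letter could be deleted.

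It follows that adjacent letters in a block have linearly independent rates. Otherwise their joint displacement would be a real multiple of one of the two rates, and the other letter could be given duration zero.

**A long block can connect any two points that are not too close to the boundary.** By standard bounds for rational linear systems, there is $C=2^{\mathrm{poly}(n)}$, $C\ge2$, with two properties:

- each safety set has diameter at most $C$ and contains an open ball of radius $1/C$;
- when a vector $z$ is decomposed along two independent rates, both summands have norm at most $C\|z\|$.

Fix a safety set $S$, and let $o$ be the center of such a ball. Write $\mathrm{dist}(x)$ for the distance from $x$ to the complement of $S$. With signed durations, two adjacent letters can lead from $z\in S$ to $z'\in S$ inside $S$ whenever $C\|z'-z\|<\mathrm{dist}(z)$.

Let $0<\delta\le1/C$ and $\mathrm{dist}(x)\ge\delta$. By convexity, the point $x_\lambda=(1-\lambda)x+\lambda o$, for $0\le\lambda\le1$, satisfies
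$$\mathrm{dist}(x_\lambda)\ge(1-\lambda)\delta+\lambda/C\ge\max(\delta,\lambda/C).$$
Put
$$\lambda_0=0,\qquad \lambda_1=\frac{\delta}{2C^2},\qquad \lambda_{k+1}=\min\Bigl(1,\bigl(1+\tfrac1{2C^3}\bigr)\lambda_k\Bigr)\quad(k\ge1).$$
Then $C\|x_{\lambda_{k+1}}-x_{\lambda_k}\|\le\frac12\max(\delta,\lambda_k/C)$. Hence two letters suffice to move between these points in either direction. The sequence reaches $o$ after $O(C^3\log(C/\delta))$ terms.

By going through $o$, a prefix of $O(C^3\log(C/\delta))$ letters of a block can therefore connect any two points at distance at least $\delta$ from the complement of $S$.

**The block lengths are bounded.** Let $J$ be a proper subset of the set of blocks, of total length $\ell$. Relax the definition of a signed timing as follows. For each block outside $J$, keep only its entry and exit points, and drop the requirement that its letters connect them.

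This gives a feasible linear system with $O(\ell+r)$ unknowns, namely durations and coordinates of points. Each constraint has at most three unknowns and, after clearing denominators, integer coefficients of $\mathrm{poly}(n)$ bits.

Require a common slack $\varepsilon\le1$ in all strict inequalities, and maximize $\varepsilon$. The optimum is positive. By Cramer's rule and Hadamard's inequality, it is at least $2^{-\mathrm{poly}(n)(\ell+1)}$. Thus the relaxed system has a solution in which every point has distance at least $2^{-\mathrm{poly}(n)(\ell+1)}$ from the complement of its safety set.

By the previous step, there is $D=2^{\mathrm{poly}(n)}$, independent of $J$, such that $D(\ell+1)$ letters suffice to restore each missing connection. If every block outside $J$ were longer than this, we would obtain a signed timing of $w$ with a zero duration. This is impossible, so some block outside $J$ has length at most $D(\ell+1)$.

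Start with $J=\emptyset$ and add such blocks one at a time. Each addition multiplies $\ell+1$ by at most $D+1$. The total length is therefore less than $(D+1)^r$. ∎

*Proof of Theorem 3.* The plan of an infinite path consists of its mode sequences in all ranks before the last. We claim that an infinite path from an initial mode is followed by a non-Zeno run exactly when

1. its plan is feasible, and
2. zero lies in the convex hull of the rates of the modes that it visits infinitely often.

The argument for the second condition is that of [4]. The first condition is clearly necessary. If the second fails, some linear functional is at least $1$ on all recurring rates. Since the last safety set is bounded, every run along the path then has finite duration.

Conversely, suppose that both conditions hold. Let $\sum_m\lambda_mF(m)=0$ be a convex combination of recurring rates. Follow a nonnegative timing to a point $\nu$ of the last safety set. Cut the rest of the path into finite segments, each containing every recurring mode. In each segment, spend time $\varepsilon\lambda_m$ at one occurrence of each recurring mode $m$, and no time elsewhere. Each segment takes time $\varepsilon$ and returns to $\nu$. For small $\varepsilon>0$ it stays in the open safety set. This proves the claim.

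The Büchi automaton guesses a type, a feasible plan within the bound of Lemma 5, and a set of modes whose rates have zero in their convex hull. It then simulates a path of that type reading the input. It checks that the guessed plan occurs in the path as a scattered subword, and that every mode in the guessed set recurs.

There are doubly exponentially many guesses. The valid ones can be listed in doubly exponential time by linear programming. The 2-EXPSPACE bounds follow from the PSPACE algorithm for Büchi inclusion. ∎

## 4 Hardness with Three Variables

In this section we match the bound of Theorem 2.

**Theorem 4.** *Universality is TOWER-hard for WSHAs with three variables and one proposition. This holds even if all guards are $\top$, there are no resets, and the rates come from a fixed finite set.*

Within a rank, no delay can be forced to take an exact nonzero value. We therefore compute with the *set* of valuations reachable along a path. This set will be a simplex whose shape we control exactly.

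### 4.1 Computing with Simplices

For $c\in\mathbb R^3_{>0}$, let
$$B(c)=\{x\in\mathbb R^3_{>0}: c\cdot x<1\}.$$
It helps to read $x$ as a stock of three goods and $c$ as their *prices*. A rate $e_i-v$ manufactures good $i$ from the ingredients $v$, and this may lower its price.

**Lemma 6.** *Let $v\ge0$ with $v_i=0$. Obtain $c'$ from $c$ by replacing $c_i$ with $\min(c_i,c\cdot v)$, and assume that all entries of $c'$ are at least $1/9$. Then the set reachable from $B(c)$ by dwelling in a mode with rate $e_i-v$ and invariant $(0,9)^3$ is exactly $B(c')$.*

*Proof.* We have $B(c)\subseteq B(c')\subseteq(0,9)^3$ and $c'\cdot(e_i-v)\le0$. The invariant keeps all coordinates positive, so every reachable point lies in $B(c')$.

Conversely, let $y\in B(c')$. If $c'=c$, use delay zero. Otherwise $c'\cdot(e_i-v)=0$. For $0\le t<y_i$, the point $x=y-t(e_i-v)$ is positive, and
$$c\cdot x=c'\cdot y+(c_i-c_i')(y_i-t).$$
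This is less than $1$ when $t$ is close to $y_i$, and then $x\in B(c)$. The segment from $x$ to $y$ lies in the convex set $B(c')$. ∎

We keep the price vector in the form $(p,q,\min(p,q))$ and treat $p,q$ as registers. Consider an assignment $p:=ap+bq$ or $q:=ap+bq$ with $a,b\ge0$. We call its execution *legal* if
$$1/9\le ap+bq\le\min(p,q).$$
By Lemma 6, two modes perform a legal assignment. The first has rate $e_3-ae_1-be_2$ and sets the third price to $ap+bq$. The second has rate $e_1-e_3$ or $e_2-e_3$ and copies this price to the chosen register. The third price is then again $\min(p,q)$.

We need one further operation. Suppose that all three prices equal $P<1$, and that we enter a mode with invariant $e_1+(0,9)^3$. Only the points with $x_1>1$ can enter, and
$$B(P,P,P)\cap\{x_1>1\}=e_1+B(P',P',P'),\qquad P'=\frac{P}{1-P}.\tag{1}$$
We call this *crossing* into the next box. Prices are always taken relative to the corner of the current box. A price just below $1$ becomes very large after a crossing.

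### 4.2 The Widgets

**Exponentiation widget.** We use two instructions, whose assignments are executed from left to right.

| Instruction | Assignments |
|---|---|
| tick | $p:=p/4+3q/8$ |
| close | $q:=p/2;\quad p:=p/2$ |

**Lemma 7.** *Let $N\ge1$ and start with $p=q=4^N-1$. For $k=0,\dots,N-1$ in turn, execute $2^kN$ ticks followed by close. Then cross into the next box. All assignments are legal, and the result is $p=q=4^{N2^N}-1$.*

*Proof.* From $p=q=P$, executing $t$ ticks gives $p=P(1+4^{-t})/2$ and $q=P$. A close then gives $p=q=P(1+4^{-t})/4$. No assigned value exceeds the current minimum of the registers.

The identity $(1-z)(1+z)=1-z^2$ shows that the common value after all $N$ rounds is
$$(4^N-1)\,4^{-N}\prod_{k=0}^{N-1}\bigl(1+4^{-2^kN}\bigr)=1-4^{-N2^N}.$$
This is the smallest value assigned, and it exceeds $1/9$. Now apply (1). ∎

**Comparison widget.** This widget reads two bit strings and compares the first with the reverse of the second.

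| Instruction | Assignments |
|---|---|
| start | $q:=q/2$ |
| push$(a)$, for $a\in\{0,1\}$ | $p:=p/4+(1+a)q/4;\quad q:=q/2$ |
| turn | $q:=(p+q)/4;\quad p:=p/4$ |
| pop$(0)$ | $q:=q/2;\quad p:=p/4+q/2$ |
| pop$(1)$ | $q:=(p+q)/4;\quad p:=p/2$ |

**Lemma 8.** *Let $N\ge2$ and $u,v\in\{0,1\}^N$. Put*
$$U=\sum_{k=1}^N u_k2^{k-1},\qquad V=\sum_{k=1}^N v_k2^{N-k}.$$
*From $p=q=4^N-1$, execute*
$$\mathrm{start},\ \mathrm{push}(u_1),\dots,\mathrm{push}(u_N),\ \mathrm{turn},\ \mathrm{pop}(v_1),\dots,\mathrm{pop}(v_N).$$
*All assignments are legal. The resulting simplex contains a point with $x_2>4$ if and only if $U<V$.*

*Proof.* Let $P=4^N-1$. By induction, after start and $k$ pushes we have
$$q=P2^{-k-1},\qquad p=q(1+\alpha_k),$$
where $\alpha_0=1$ and $\alpha_k=(\alpha_{k-1}+u_k)/2\in(0,1]$. A push first assigns to $p$ a value between $q/2$ and $q$, and then halves $q$. Neither assignment exceeds the current minimum. At the end of the pushes, $\alpha:=\alpha_N=(U+1)/2^N$.

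Put $\tau_k=P2^{-N-k-3}$ and $\beta_k=\sum_{i\le k}v_i2^{-i}$. After turn and $k$ pops we have
$$q=\tau_k(2+\alpha-\beta_k),\qquad p=\tau_k(2+\alpha-\beta_k-2^{-k}).\tag{2}$$
For $k=0$ this follows by substitution. The instruction pop$(1)$ replaces the interval $[p,q]$ by its lower half and then divides both endpoints by two. The instruction pop$(0)$ does the same with the upper half. This proves (2) by induction.

In turn, the new $q$ is at most $3/4$ of the old minimum, and the new $p$ is smaller still. Since $\beta_k+2^{-k}\le1$, equation (2) gives $\tau_k\le p<q\le2p$. A pop therefore assigns to $q$ a value at most the old $p$, and then assigns a smaller value to $p$. The last and smallest value assigned is at least
$$\tau_N=(1-4^{-N})/8\ge15/128>1/9.$$
Hence all assignments are legal.

The final simplex meets $\{x_2>4\}$ exactly when $4q<1$. Since $\beta_N=V/2^N$, equation (2) gives
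$$4q=(1-4^{-N})\Bigl(1+\frac{U+1-V}{2^{N+1}}\Bigr).$$
If $U<V$, this is less than $1$. If $U\ge V$, it is at least $(1-4^{-N})(1+2^{-N-1})$, which exceeds $1$ for $N\ge2$. ∎

### 4.3 The Reduction

Define
$$N_1=2,\qquad N_{j+1}=N_j2^{N_j},$$
so that $N_j\ge\mathrm{tower}(j)$. We use the widgets in alternation. The price $4^{N_j}-1$ lets us check a binary counter of width $N_j$. A correct counter of that width provides the pattern of ticks needed to reach the price $4^{N_{j+1}}-1$.

Fix a problem in TOWER and a deterministic one-tape Turing machine deciding it within the corresponding space bound. Given an input $z$, we can compute in elementary time a number $h\ge|z|+2$ such that the machine stays in the first $N_h$ tape positions.

Write configurations as words of length $N_h$ over a fixed alphabet $\Gamma$. Each symbol of the successor configuration is given by a local rule on three adjacent symbols, with blanks assumed beyond the ends. Halting configurations are their own successors.

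**Encoding.** Let $\Gamma_j=\{0,1\}$ for $j<h$, and let $\Gamma_h=\Gamma$. A *cell* consists of:

- a flag $\mathit{row}_j$ and symbols $\mathit{cur}_j,\mathit{next}_j\in\Gamma_j$, for each $1\le j\le h$;
- a flag $\mathit{pow}_j$, for each $1\le j<h$.

With one proposition, traces are words over $\{0,1\}$. We encode a cell field by field in $O(h)$ bits, followed by twelve padding bits whose values are ignored. Unused codes for $\Gamma$ denote the blank. Every infinite bit string then encodes a sequence of cells, numbered from $0$.

A *$j$-row* begins at a cell flagged $\mathit{row}_j$ and ends just before the next such cell. We number the $j$-rows from $0$. Odd rows are read from left to right, and even rows from right to left. In this way row $\rho$ spells two words, $\mathit{cur}_j(\rho)$ and $\mathit{next}_j(\rho)$. For $j<h$ we regard them as binary numbers with the least significant bit first.

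Consider the following conditions.

1. The flag $\mathit{row}_1$ is set exactly at the even positions.
2. For $j<h$, the number $\mathit{cur}_j(1)$ is $1$. The word $\mathit{cur}_h(1)$ is the initial configuration on $z$, padded with blanks.
3. In every $j$-row $\rho\ge1$, the word $\mathit{next}_j(\rho)$ is the successor of $\mathit{cur}_j(\rho)$. For $j<h$ this means binary increment with overflow discarded. For $j=h$ it means application of the local rule.
4. For $j<h$, the flags $\mathit{row}_{j+1}$ and $\mathit{pow}_j$ occur in a $j$-row $\rho$ only at its first cell. There, $\mathit{row}_{j+1}$ is set exactly when $\rho=0$ or $\mathit{cur}_j(\rho)=0$. The flag $\mathit{pow}_j$ is set exactly when $\rho\ge1$ and $\mathit{cur}_j(\rho)$ contains exactly one $1$.
5. No word $\mathit{cur}_h(\rho)$ with $\rho\ge1$ contains the accepting state.

Conditions on rows that do not exist are vacuous. Any violation is witnessed by a finite prefix, and the witnesses are recognized by a nondeterministic finite automaton of size $\mathrm{poly}(h)$. This automaton guesses a condition, a level, and a row. It keeps track of the bit position in a cell, the parity of the row number, and whether that number is $0$, $1$, or larger. It also needs a bounded number of symbols or carries, and a position in $z$ for condition 2.

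All our WSHAs start at $\nu_0=(1/60,1/60,1/60)$, in the safety set $S_0=B(15,15,15)$.

We turn the finite automaton into a WSHA $\mathcal E$. Its transitions become modes, labeled by the bits that they read, with rate $e_1$ and invariant $S_0$. On acceptance, $\mathcal E$ enters a component with rate zero and invariant $S_0$ that reads arbitrary bits forever. A run that never enters this component has finite duration. Thus the traces of $\mathcal E$ are exactly the words that violate one of conditions 1–5.

It remains to compare consecutive rows. A *$j$-mismatch* is a row number $\rho\ge1$ with $\mathit{next}_j(\rho)\ne\mathit{cur}_j(\rho+1)$. We call a word *$j$-regular* if:

- for each $i\le j$, the flag $\mathit{row}_i$ is set exactly at the multiples of $N_i$;
- for each $i<j$, the positions in $[N_i,N_{i+1})$ flagged $\mathit{pow}_i$ are exactly the numbers $2^kN_i$ with $0\le k<N_i$.

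**Lemma 9.** *For each $j\le h$ one can construct, in time $\mathrm{poly}(h)$, a three-variable WSHA $\mathcal D_j$ with no guards, no resets, and rates from a fixed finite set, such that a $j$-regular word is a trace of $\mathcal D_j$ if and only if it has a $j$-mismatch.*

*Proof.* The automaton passes through the safety sets $S_0,S_1,\dots,S_j,S_{\mathrm f}$ in this order, where
$$S_i=(i-1)e_1+(0,9)^3\quad(1\le i\le j),\qquad S_{\mathrm f}=S_j\cap\{x_2>4\}.$$
We first describe its action on cells.

- **Initialization.** While reading cell $0$, it uses the rates $-e_1,-e_2,-e_3,e_1,e_2,e_3$ in $S_0$. Every point of $S_0$ can be reached by first decreasing and then increasing coordinates. It then enters $S_1$, with all prices equal to $15=4^{N_1}-1$. Stage $1$ begins at cell $2$.
- **Stage $i<j$.** On the first cell of the stage it executes tick. On a later cell flagged $\mathit{row}_{i+1}$, it executes close, crosses into $S_{i+1}$, and treats that cell as the first of stage $i+1$. On any other later cell it executes tick, preceded by close if the cell is flagged $\mathit{pow}_i$.
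- **Stage $j$.** It guesses a symbol $\gamma\in\Gamma_j$ and waits for a nondeterministically chosen cell flagged $\mathit{row}_j$, which may be the first cell of the stage. There it executes start. For each cell of this row it executes push$(a)$, where $a=1$ exactly when $\mathit{next}_j=\gamma$. At the beginning of the next row it executes turn. For each cell of that row it executes pop$(a)$, where $a=1$ exactly when $\mathit{cur}_j=\gamma$.
- **Acceptance.** At the following flag $\mathit{row}_j$ it enters $S_{\mathrm f}$, where it reads arbitrary bits forever at rate zero.

Each mode reads one bit. The finite control stores the few relevant fields of the current cell and performs the required operations during the padding bits. At most eleven modes are needed per cell: four for close, one for crossing, two for start, and four for push.

The mode that enters a box $S_i$ has rate $e_1-e_3$. All prices are equal at that moment, so by Lemma 6 dwelling in this mode does not change the reachable set. On any bit for which no operation is prescribed, the automaton repeats its latest rate in the same safety set. This does not change the reachable set either.

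The automaton has $\mathrm{poly}(h)$ modes, and its rates come from a fixed finite set. It never returns to an earlier safety set in the list, so it satisfies (W).

Next, every run that avoids the acceptance phase has finite duration. Each assignment in Section 4.2 has coefficients with $a+b\le3/4$. Hence the functional $8x_1+8x_2+7x_3$ takes a value at least $1$ on each of the rates
$$e_3-ae_1-be_2,\qquad e_1-e_3,\qquad e_2-e_3.$$
These are all the rates used between initialization and acceptance, and the functional is bounded on the safety sets. It follows that a word is a trace exactly when some run reading it reaches the acceptance phase.

Now let the word be $j$-regular. Stage $i<j$ begins at cell $N_i$ and ends at cell $N_{i+1}$. It executes exactly the instructions of Lemma 7 for $N=N_i$. By induction, stage $j$ begins at cell $N_j$ with all prices equal to $4^{N_j}-1$. It can then choose any two consecutive $j$-rows $\rho,\rho+1$ with $\rho\ge1$.

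For each $\gamma$, let $U_\gamma,V_\gamma$ be the numbers of Lemma 8 obtained from these rows. The automaton can enter $S_{\mathrm f}$ exactly when $U_\gamma<V_\gamma$. The two rows have opposite reading directions, so $\mathit{next}_j(\rho)=\mathit{cur}_j(\rho+1)$ exactly when $U_\gamma=V_\gamma$ for all $\gamma$. Moreover,
$$\sum_\gamma U_\gamma=2^{N_j}-1=\sum_\gamma V_\gamma.$$
Thus $\rho$ is a mismatch exactly when $U_\gamma<V_\gamma$ for some $\gamma$. ∎

*Proof of Theorem 4.* Let $\mathcal H$ be the disjoint union of $\mathcal E,\mathcal D_1,\dots,\mathcal D_h$, over the same three variables. It is a WSHA of size $\mathrm{poly}(h)$ with all the stated restrictions. We show that it is universal if and only if the machine accepts $z$.

Suppose that a word $\xi$ is not a trace. Then it satisfies conditions 1–5. We prove by induction that it is $j$-regular for every $j\le h$. For $j=1$ this is condition 1.

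If $\xi$ is $j$-regular, then Lemma 9 shows that it has no $j$-mismatch. For $j<h$, conditions 2 and 3 therefore give
$$\mathit{cur}_j(\rho)=\rho\bmod 2^{N_j}\qquad\text{for all }\rho\ge1.$$
Condition 4 now makes $\xi$ $(j+1)$-regular.

In particular, $\xi$ is $h$-regular and has no $h$-mismatch. By conditions 2 and 3, the words $\mathit{cur}_h(1),\mathit{cur}_h(2),\dots$ form the computation on $z$. By condition 5, this computation does not accept.

Conversely, suppose that the machine does not accept $z$. Use rows of length $N_j$ at each level $j$. Fill the rows $\rho\ge1$ with the correct counter values for $j<h$, and with the computation for $j=h$. Fill row $0$ with arbitrary symbols and set the flags according to conditions 1 and 4. The resulting word satisfies conditions 1–5, is $j$-regular for every $j$, and has no mismatch. It is a trace of none of the components of $\mathcal H$. ∎

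Universality is a special case of converse model checking, and dummy variables can always be added. Theorems 2 and 4 therefore give our main result.

**Corollary 1.** *Universality and converse model checking for WSHAs are TOWER-complete. They remain so for every fixed number $d\ge3$ of variables.*

The construction also shows that neither Lemma 4 nor the automaton of Theorem 3 has an elementary counterpart for three variables.

**Corollary 2.** *For every $h\ge2$ there is a non-universal three-variable WSHA of size $\mathrm{poly}(h)$ with the following properties. Every word $PZ^\omega$ that is not a trace has $|Z|\ge\mathrm{tower}(h)$. Every Büchi automaton for its traces has $\Omega\bigl(\sqrt{\mathrm{tower}(h-1)}\bigr)$ states.*

*Proof.* Apply the construction to the empty input and a machine that rejects immediately. The resulting WSHA is not universal, and every missing word is $h$-regular.

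If $PZ^\omega$ is missing, then its sequence of cells is ultimately periodic with period $|Z|$. The flags $\mathit{row}_h$ force $N_h$ to divide $|Z|$.

By complementation, a non-universal Büchi automaton with $s$ states misses a word $PZ^\omega$ with $|Z|\le2^{O(s^2)}$. This gives the second bound. ∎

## 5 Conclusion

We asked whether a weak singular hybrid automaton can produce every behavior allowed by a Büchi or LTL specification, and showed that this problem is TOWER-complete. Hardness holds already for universality with three variables and without guards or resets. With at most two variables the problem is in 2-EXPSPACE, and its exact complexity remains open. Both upper bounds use zero delays. We have not treated the variant in which every delay must be positive.
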